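\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Asymptotic Recovery Threshold of Linear Hierarchical Codes with Small Fixed Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical coding makes coded matrix-vector multiplication cheap to decode: each group of workers is handled by its own submaster, and the master computes every output entry from a few fixed positions of the submasters' messages. We determine how many stragglers this architecture can tolerate when each of $n$ workers performs a fraction $1/k$ of the job, $k/n$ is fixed, and both the size and the number of groups grow. The scheme of Park et al.\ may have to wait for about $2\sqrt{nk}-k$ workers. We give a \emph{layered code} that approaches $k(1+\ln(n/k))$ with the same order of decoding cost. We then prove a matching lower bound for all deterministic linear schemes without feedback that compute each entry from $o(n)$ positions fixed in advance. For trees of depth $d$ whose submasters decode short lists of prescribed linear subtasks, the optimum is $k\sum_{j<d}\ln^j(n/k)/j!$. In contrast, under independent exponential delays with known rates, the original code has asymptotically optimal mean latency among two-level schemes of this last type.
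\end{abstract}

\section{Introduction}
Coded computation adds redundancy to a distributed job so that the master need not wait for its slowest workers \cite{Lee18}. Its basic guarantee is the \emph{recovery threshold} \cite{Yu17}, the least $K$ such that any $K$ of the $n$ workers suffice. If each worker performs a fraction $1/k$ of a linear job, then $K\ge k$. A maximum distance separable (MDS) code attains equality, but its decoder combines results from the entire system.

Park, Lee, Sohn, Suh and Moon \cite{Park18} used the rack structure of computing clusters to break up this decoder. They place $n_1$ workers in each of $n_2$ groups, and concatenate an $(n_2,k_2)$ MDS code across groups with an $(n_1,k_1)$ MDS code inside each group. Submasters decode the inner codes in parallel, and the master is left with many copies of one small decoder.

The saving has a price. With $n=n_1n_2$ and $k=k_1k_2$, decoding fails once $n_2-k_2+1$ groups each lose $n_1-k_1+1$ workers. Hence
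\begin{equation}\label{eq:park}
K=n-(n_1-k_1+1)(n_2-k_2+1)+1.
\end{equation}
For large $n_1$ and $n_2$, the best choice of $k_1$ and $k_2$ gives $K\approx2\sqrt{nk}-k$. How much of the gap between this value and $k$ is due to the particular code, and how much to the decoding architecture?

\subsection{Contribution}
We answer this question for deterministic linear schemes in which the submasters receive no feedback. Fix the rate $R=k/n\in(0,1)$ and let $n_1,n_2\to\infty$. We superpose several inner codes under one outer code, and obtain thresholds arbitrarily close to
\begin{equation}\label{eq:main}
k\left(1+\ln\frac nk\right)
\end{equation}
with the same order of decoding cost as \cite{Park18} (Theorem~\ref{thm:upper}). At low rates, the overhead $K/k$ drops from about $2\sqrt{n/k}$ to about $\ln(n/k)$. At high rates, the number of tolerated stragglers doubles.

Our main result is that \eqref{eq:main} is optimal whenever the master computes each output entry from $o(n)$ message positions fixed in advance (Theorem~\ref{thm:lower}). The bound allows any field, any subdivision of the job and unlimited cross-rack traffic, and it does not assume that submasters decode anything. Thus a large constant number of positions per group already brings the threshold close to \eqref{eq:main}, and no first-order gain beyond \eqref{eq:main} is possible until the number of positions is proportional to $n$.

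Two further results concern submasters that decode and forward prescribed linear subtasks, the number of subtasks being small relative to the fan-in. For this class we find the asymptotically optimal threshold at every depth of the hierarchy (Theorem~\ref{thm:deep}). We also show that, in the exponential delay model of \cite{Park18}, no two-level scheme of this class has a smaller limiting mean latency than the best tuned code of \cite{Park18} (Theorem~\ref{thm:latency}).

\subsection{Related Work}
Product codes \cite{Lee17} also have the threshold \eqref{eq:park}. Group codes \cite{Kim19} attain the asymptotically optimal mean latency for groups with known speeds, but they need every group to respond. Work on gradient coding over trees \cite{Reisizadeh19,Gholami25} and on nested threshold access structures \cite{Bammert26} prescribes the number of failures under each parent. Here only the total is prescribed. We know of no earlier threshold of smaller leading order than \eqref{eq:park} for the decoding architecture of \cite{Park18}, and of no earlier converse specific to it.

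Several of our tools have earlier sources. Superposing MDS codes of different dimensions is priority encoding \cite{Albanese96}, or symmetrical multilevel diversity coding \cite{Yeung99}. It was used in \cite{Ferdinand18} to exploit partial work in systems without submasters. The converses in \cite{Albanese96,Yeung99} assume that prescribed messages are decoded at prescribed thresholds, which we cannot assume. The function $u(1+\ln(1/u))$, the truncated Pareto distribution in our lower bound, and the weighting of our layers come from monopoly pricing with a known mean \cite{Kos15,Carrasco18}; an inner threshold plays the role of a price. Lemma~\ref{lem:core} is a linear form of Han's dual total correlation \cite{Han78}, and our selection of batches is in the spirit of correlation rounding \cite{RT12}.

\subsection{Notations}
Matrices and vectors are set in boldface, and $[n]=\{1,\dots,n\}$. A linear form in $\mathbf y\in\F^m$ is identified with its coefficient vector. For $0<u\le1$ and $d\ge1$, let
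\[
\psi_d(u)=u\sum_{j=0}^{d-1}\frac{\ln^j(1/u)}{j!},\qquad \psi=\psi_2 .
\]
This is the probability that a product of $d$ independent uniform variables on $(0,1)$ is at most $u$. Its derivative is $\ln^{d-1}(1/u)/(d-1)!$. Note that \eqref{eq:main} equals $\psi(R)n$.

\section{Layered Hierarchical Coded Computation}

\subsection{System Model}\label{sec:model}
The task is to compute $\mathbf y=\mathbf{Ax}\in\F^m$ for arbitrary $\mathbf A$ and $\mathbf x$ over a field $\F$, such as $\mathbb R$. The $n$ workers are partitioned into groups $G_1,\dots,G_{n_2}$. Each worker stores at most $\ell=m/k$ fixed linear combinations of the rows of $\mathbf A$; their number is its \emph{load}. Worker $w$ therefore returns linear forms in $\mathbf y$ that span a subspace $V_w\subseteq\F^m$ with $\dim V_w\le\ell$. We write $V(S)=\sum_{w\in S}V_w$.

Let $S$ be the set of responding workers. A group that cannot reach the master is treated as having no responders. Submaster $i$ fills a message of arbitrary length with forms from $V(S\cap G_i)$, an empty position counting as zero. Its choice may be any function of $S\cap G_i$, but it does not depend on the other groups.

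The scheme has \emph{read size} $\sigma$ if the master computes each entry of $\mathbf y$ as a linear combination of at most $\sigma$ message positions. These positions depend on the entry but not on $S$. The coefficients may depend on all of $S$. The recovery threshold $K$ is the least integer such that all entries are recovered whenever $|S|\ge K$.

The scheme of \cite{Park18} has $\sigma=n_2$. An $(n,k)$ MDS code whose results are simply forwarded has $\sigma=n$ and $K=k$.

\subsection{Proposed Coding Scheme}
Suppose each group has $n_1$ workers. In all constructions, we assume that $\F$ is large enough for the MDS codes used, and that $m$ is divisible as needed. A layered code is specified by thresholds $t_1,\dots,t_L\in[n_1]$ and an integer $\kappa\le Ln_2$.

Split $\mathbf A$ into $\kappa$ blocks of $m/\kappa$ rows, and encode them with an $(Ln_2,\kappa)$ MDS code into pieces $\widetilde{\mathbf A}_{i,j}$, where $i\in[n_2]$ and $j\in[L]$. Split $\widetilde{\mathbf A}_{i,j}$ into $t_j$ blocks, encode them with an $(n_1,t_j)$ MDS code, and give one coded block to each worker of group $i$. The load is
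\begin{equation}\label{eq:load}
\frac m\kappa\sum_{j=1}^L\frac1{t_j}.
\end{equation}
When $t_j$ of its workers have responded, submaster $i$ decodes $\widetilde{\mathbf A}_{i,j}\mathbf x$ and sends it. The master recovers $\mathbf y$ from any $\kappa$ pieces, whichever layers they belong to. The read size is $Ln_2$, and $L=1$ gives the code of \cite{Park18}.

As a toy example, take $n_1=2$, $n_2=6$ and $k=4$. The choices $(k_1,k_2)=(1,4)$ and $(2,2)$ in \eqref{eq:park} give $K=7$ and $K=8$. Now let $(t_1,t_2)=(1,2)$ and $\kappa=6$. Both workers of a group store its first piece, and each stores half of its second piece. The load is $m/6+m/12=m/4$. A group delivers one piece per responding worker, so $K=6$.

\subsection{Extension: Deeper Hierarchies}\label{sec:df}
In a tree of depth $d$, the workers are at level $0$ and the master is at level $d$. A node at level $j$ has $n_j$ children and $N_j=n_1\cdots n_j$ workers below it, so $n=N_d$. Workers are as above.

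In a \emph{decode-and-forward scheme with list size $L$}, every submaster has a fixed list of at most $L$ subtasks. A subtask is a subspace of $\F^m$ of any dimension. The submaster reports every subtask contained in the span of what its children have delivered. The master is unrestricted, and succeeds if what it receives spans $\F^m$. The layered code is such a scheme with $d=2$.

\section{Recovery Threshold Analysis}

\subsection{Lower Bound}
The following bound applies to every scheme of Sec.~\ref{sec:model}. The groups may have different sizes.

\begin{theorem}\label{thm:lower}
Let $R=k/n<1$ and $0<\epsilon<R/4$. If $\sigma+1\le\epsilon^4n$ and $|G_i|\le\epsilon^4n$ for all $i$, then
\[
K>\bigl(\psi(R-4\epsilon)-4\epsilon\bigr)n .
\]
\end{theorem}

The idea is that a master who reads few positions can rely only on information that survives the loss of any single worker. We first measure this information, then show that it must determine $\mathbf y$, and finally exhibit a random straggler pattern under which there is too little of it.

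For subspaces $Z$ and $(X_c)_{c\in I}$, put $X=Z+\sum_cX_c$ and $X_{-c}=Z+\sum_{c'\ne c}X_{c'}$. We call $X\cap\bigcap_cX_{-c}$ the \emph{core} of $(X_c)$ over $Z$. It contains $Z$.

\begin{lemma}\label{lem:core}
The dimension of the core is
\[
\dim X-\sum_{c\in I}(\dim X-\dim X_{-c}).
\]
\end{lemma}
\begin{IEEEproof}
The core is the kernel of the natural map $X\to\bigoplus_cX/X_{-c}$. This map is onto, because $X_c$ maps onto the summand indexed by $c$ and to zero in the others.
\end{IEEEproof}

Write $C(S\mid Z)$ for the core of $(V_w)_{w\in S}$ over $Z$. A \emph{batch} is a union of groups.

\begin{lemma}\label{lem:adv}
Let the batches $B_1,\dots,B_b$ partition the workers, and let $|S|\ge K+b(\sigma+1)$. Suppose that subspaces $Z_0=\{0\},Z_1,\dots,Z_b$ satisfy $Z_j\supseteq C(S\cap B_j\mid Z_{j-1})$ for all $j\in[b]$. Then $Z_b=\F^m$.
\end{lemma}
\begin{IEEEproof}
Otherwise, some output entry has a coefficient vector $\mathbf e\notin Z_b$. Put $S_j=S\cap B_j$. For $j=b,\dots,1$ in turn, we choose $S_j'\subseteq S_j$ by deleting at most $\sigma+1$ workers. Taking $S_j'$ as the responders in $B_j$ fixes the messages of that batch. Let $P_j$ be the span of the forms that are read for $\mathbf e$ from $B_{j+1},\dots,B_b$. We maintain
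\begin{equation}\label{eq:inv}
\mathbf e\notin P_j+Z_j,
\end{equation}
which holds for $j=b$.

Assume \eqref{eq:inv} for some $j\ge1$, and let $Q=\F\mathbf e+P_j$. Start from the space $Q\cap(Z_{j-1}+V(S_j))$. As long as some $w\in S_j$ makes it smaller, intersect it with $Z_{j-1}+V(S_j\setminus\{w\})$. Since $\dim Q\le\sigma+1$, this process uses at most $\sigma+1$ workers, and it ends at $Q\cap C(S_j\mid Z_{j-1})$. Delete the workers used to obtain $S_j'$. Then
\begin{equation}\label{eq:trap}
Q\cap\bigl(Z_{j-1}+V(S_j')\bigr)\subseteq Z_j .
\end{equation}
We have $P_{j-1}\subseteq P_j+V(S_j')$. If $\mathbf e\in P_{j-1}+Z_{j-1}$, then $\mathbf e-\mathbf p$ lies in the left side of \eqref{eq:trap} for some $\mathbf p\in P_j$, contrary to \eqref{eq:inv}. So \eqref{eq:inv} holds for $j-1$.

In the end $\mathbf e\notin P_0$. The master thus fails on $\bigcup_jS_j'$, a set of at least $K$ workers, which is a contradiction.
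\end{IEEEproof}

For $u,\theta\in(0,1]$, define a random set $S(u,\theta)$ as follows. Each group draws an independent uniform variable $U_i\in(0,1)$. Given these variables, each worker in $G_i$ responds independently with probability $\theta\min(1,u/U_i)$. Thus $\E|S(u,\theta)|=\theta\psi(u)n$.

Let $r_Z(S)=\dim(Z+V(S))-\dim Z$. This function is nondecreasing and submodular in $S$, nonincreasing in $Z$, and at most $\ell|S|$. We measure the dependence among the groups of a batch $B$ by
\[
\Delta_Z(B)=\sum_{G_i\subseteq B}r_Z(G_i)-r_Z(B).
\]

\begin{lemma}\label{lem:pareto}
Fix a subspace $Z$ and a batch $B$, and let $S=S(u,\theta)$ with $\theta<1$. Then
\[
\E\dim C(S\cap B\mid Z)-\dim Z\le u\ell|B|+\frac{\Delta_Z(B)}{1-\theta}.
\]
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:pareto}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $u=R-4\epsilon$ and $S=S(u,1-\epsilon)$. Starting from $Z_0=\{0\}$, we form batches until all groups are used.

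Given $Z=Z_{j-1}$, begin with $B=\emptyset$. Repeatedly add to $B$ the first unused group $G_i$ such that
\begin{equation}\label{eq:adm}
r_Z(G_i)-r_{Z+V(B)}(G_i)\le\epsilon^2\ell|G_i| .
\end{equation}
The left side is the resulting increase in $\Delta_Z(B)$, and it is zero when $B$ is empty. Stop when $|B|\ge\epsilon^3n$ or when no group can be added, and let $B_j=B$.
\begin{itemize}
\item If $|B_j|\ge\epsilon^3n$, call the batch \emph{full}, and set $Z_j=C(S\cap B_j\mid Z_{j-1})$.
\item Otherwise call it \emph{short}, and set $Z_j=Z_{j-1}+V(B_j)$.
\end{itemize}
In both cases, the inclusion required in Lemma~\ref{lem:adv} holds.

Consider a group $G_i$ in the last batch. It violated \eqref{eq:adm} at the end of each earlier short batch, so each such batch lowered $r_Z(G_i)$ by more than $\epsilon^2\ell|G_i|$. There are therefore at most $\epsilon^{-2}+1\le2\epsilon^{-2}$ short batches. Together they add at most $2\epsilon n\ell$ to the dimension. There are at most $\epsilon^{-3}$ full batches, so the total number of batches is $b\le2\epsilon^{-3}$.

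The pair $(Z_{j-1},B_j)$ is determined by the responses in earlier batches. Given those responses, the unused groups retain their original distribution. Also, $\Delta_{Z_{j-1}}(B_j)\le\epsilon^2\ell|B_j|$ by \eqref{eq:adm}. By Lemma~\ref{lem:pareto}, a full batch adds at most $(u+\epsilon)\ell|B_j|$ to the dimension in conditional expectation. Summing over all batches gives
\begin{equation}\label{eq:small}
\E\dim Z_b\le(u+3\epsilon)n\ell=(R-\epsilon)n\ell .
\end{equation}

Now suppose that $K\le(\psi(u)-4\epsilon)n$. The mean of $|S|$ is at least $(\psi(u)-\epsilon)n$, and its variance is at most $\sum_i|G_i|^2\le\epsilon^4n^2$. By Chebyshev's inequality, with probability at least $1-\epsilon$,
\[
|S|\ge(\psi(u)-2\epsilon)n\ge K+2\epsilon n\ge K+b(\sigma+1).
\]
Lemma~\ref{lem:adv} then gives $\E\dim Z_b\ge(1-\epsilon)m=(R-\epsilon R)n\ell$. Since $R<1$, this contradicts \eqref{eq:small}.
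\end{IEEEproof}

\subsection{Upper Bound}
We space the thresholds evenly. The output of a group is then bounded below by an affine function of its number of responders, so the guarantee does not depend on where the stragglers are.

\begin{theorem}\label{thm:upper}
For all $n_1,n_2,L\ge1$ and $k=Rn<n$, there is a layered code with load at most $m/k$, read size $Ln_2$, and
\[
K\le\left\lceil k\left(1+\ln\frac nk\right)+\frac{(1-R)^2n}{L}\right\rceil .
\]
\end{theorem}
\begin{IEEEproof}
Let $h=(1-R)/L$, $q_j=R+(j-1)h$ and $\Lambda=\sum_{j=1}^L1/q_j$. Choose $t_j=\lceil q_jn_1\rceil$ and $\kappa=\lceil Rn_2\Lambda\rceil\le Ln_2$. By \eqref{eq:load}, the load is at most $m\Lambda/(\kappa n_1)\le m/k$.

A group with $qn_1$ responders decodes every layer with $q_j\le q$. There are at least $(q-R)/h$ such layers. The master therefore receives at least $(|S|-k)/(n_1h)$ pieces. If $|S|\ge k+kh\Lambda$, the number of pieces is at least $Rn_2\Lambda$, and hence at least $\kappa$. Finally, $h\Lambda$ is a left Riemann sum of $1/q$ on $[R,1]$, so $h\Lambda\le\ln(1/R)+h(1/R-1)$.
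\end{IEEEproof}

Taking $L=\lfloor\sigma/n_2\rfloor$ in Theorem~\ref{thm:upper} and letting $\epsilon\to0$ in Theorem~\ref{thm:lower} yields the following.

\begin{corollary}
Fix $R\in(0,1)$, and consider $n_2\to\infty$ groups of equal size. If $\sigma/n_2\to\infty$ and $\sigma/n\to0$, then the least recovery threshold among the schemes of Sec.~\ref{sec:model} with read size $\sigma$, over $\mathbb R$ and with $m$ free, is $(1+o(1))\,k(1+\ln(n/k))$.
\end{corollary}

\subsection{Bounds for Deeper Hierarchies}
Nesting $d$ MDS codes of rate $R^{1/d}$ gives $K/n\to1-(1-R^{1/d})^d$ as the fan-ins grow. With layering, each additional level adds only one more term of the exponential series for $n/k$.

\begin{theorem}\label{thm:deep}
Fix $d\ge2$ and $R\in(0,1)$, and consider the decode-and-forward schemes of Sec.~\ref{sec:df} with load at most $m/k$.
\begin{enumerate}
\item For each $\epsilon>0$, there is a list size $L$ with which $K\le\lceil(\psi_d(R)+\epsilon)n\rceil$ is achievable for all $n_1,\dots,n_d$.
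\item If $n_1,\dots,n_d\to\infty$ and $L/n_j\to0$ for all $j<d$, then every scheme with list size $L$ has $K\ge(\psi_d(R)-o(1))n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:deep}.
\end{IEEEproof}

\subsection{Evaluation of Bounds}
Table~\ref{tab:values} lists the limiting thresholds. As $R\to1$, the tolerated fraction of stragglers is asymptotic to $(1-R)^d/d!$ for layered codes, and to $(1-R)^d/d^d$ for nested MDS codes. The gain thus grows exponentially with the depth.

\begin{table}[t]
\caption{Limiting values of $K/n$}\label{tab:values}
\centering
\begin{tabular}{ccccc}
\hline\hline
 & \multicolumn{2}{c}{$d=2$} & \multicolumn{2}{c}{$d=3$}\\
$R$ & Code of \cite{Park18} & Layered & Nested MDS & Layered\\
\hline
0.01 & 0.190 & 0.056 & 0.517 & 0.162\\
0.10 & 0.532 & 0.330 & 0.846 & 0.595\\
0.25 & 0.750 & 0.597 & 0.949 & 0.837\\
0.50 & 0.914 & 0.847 & 0.991 & 0.967\\
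\hline\hline
\end{tabular}
\end{table}

A few layers already help. The $(800,400)\times(40,20)$ code evaluated in \cite{Park18} has $n=32000$, $k=8000$ and $K=23580$. On the same system, take the thresholds $281,411,541,671$ and $\kappa=75$. The load \eqref{eq:load} is below $m/8000$. A group with $r$ responders delivers at least $(r-280)/130$ pieces, so $K\le40\cdot280+130\cdot74+1=20821$. The number of stragglers that can always be tolerated rises from $8420$ to at least $11179$.

\section{Latency Analysis}
Let $T_{i,j}$ be the completion time of worker $j$ in group $i$, and suppose that every message of submaster $i$ takes time $T_i^{(c)}$ to reach the master. No scheme with load $m/k$ can finish before the $k$th smallest of the $n$ numbers $T_{i,j}+T_i^{(c)}$. The layered code finishes by the $K$th smallest, with $K$ as in Theorem~\ref{thm:upper}. This holds for every realization, so it requires no knowledge of the delay statistics and no independence.

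When the delays are independent with known rates, layering gives no first-order gain. As in \cite{Park18}, let all $T_{i,j}$ and $T_i^{(c)}$ be independent and exponential with rates $\mu_1$ and $\mu_2$, respectively. Let $T$ be the time at which the master can decode, and define
\[
t^*=\min_{\substack{0<R_1,R_2<1\\R_1R_2=R}}\left(\frac1{\mu_1}\ln\frac1{1-R_1}+\frac1{\mu_2}\ln\frac1{1-R_2}\right).
\]
The expression being minimized is the limiting form of the upper bound derived in \cite[Appendix~C]{Park18}.

\begin{theorem}\label{thm:latency}
Fix $R\in(0,1)$, $\mu_1$ and $\mu_2$, and let $n_1,n_2\to\infty$. Every two-level decode-and-forward scheme with load at most $m/k$ and list size $o(n_1)$ satisfies $\liminf\E[T]\ge t^*$. The code of \cite{Park18} with suitable $k_1$ and $k_2$ has $\E[T]\to t^*$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:latency}.
\end{IEEEproof}

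\section{Decoding Complexity}
We follow the accounting of \cite{Park18}. Decoding an MDS code of dimension $t$ on blocks of length $m/k$ costs $\mathcal O(t^\beta)$ for some $\beta>1$, and the cost scales linearly with the block length. Layer $j$ has blocks of length $m/(\kappa t_j)$. Since the load is at most $m/k$, each submaster spends
\[
\mathcal O\Bigl(\sum_j\frac{k}{\kappa t_j}\,t_j^\beta\Bigr)=\mathcal O(n_1^\beta).
\]
The master uses $m$ received symbols, and spends $\mathcal O(k\kappa^{\beta-1})=\mathcal O(L^{\beta-1}n_1n_2^\beta)$. For fixed $R$ and $L$, these are the orders obtained in \cite{Park18}. Table~\ref{tab:cost} summarizes the comparison.

\begin{table}[t]
\caption{Thresholds and decoding costs for fixed $R$ and $L$}\label{tab:cost}
\centering
\begin{tabular}{ccc}
\hline\hline
Scheme & Limit of $K/n$ & Decoding cost\\
\hline
Product \cite{Lee17} & $2\sqrt R-R$ & $\mathcal O(n_2n_1^\beta+n_1n_2^\beta)$\\
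Hierarchical \cite{Park18} & $2\sqrt R-R$ & $\mathcal O(n_1^\beta+n_1n_2^\beta)$\\
Layered & $\le\psi(R)+1/L$ & $\mathcal O(n_1^\beta+n_1n_2^\beta)$\\
MDS \cite{Lee18,Yu17} & $R$ & $\mathcal O(n_1^\beta n_2^\beta)$\\
\hline\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:lower} covers every master built from separate linear decoders, each wired to $o(n)$ message positions. It is not a lower bound on general arithmetic complexity. A multistage decoder, such as that of \cite{Alon96}, can be fast even though its outputs depend on many positions. Schemes with feedback or shared randomness, and masters that choose their positions after seeing $S$, are also outside its scope.

\appendices

\section{Proof of Lemma~\ref{lem:pareto}}\label{app:pareto}
Write $r=r_Z$, $S_\theta=S(u,\theta)\cap B$ and $f(\theta)=\E\,r(S_\theta)$. We may obtain $S_\theta$ from $S_1$ by keeping each worker independently with probability $\theta$. Therefore
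\[
f'(\theta)=\E\sum_{w\in S_1}\bigl[r(S_\theta\cup\{w\})-r(S_\theta\setminus\{w\})\bigr].
\]
By submodularity, $f'$ is nonincreasing, so $f$ is concave. Each bracket is independent of whether $w$ is kept, which gives
\[
\theta f'(\theta)=\E\sum_{w\in S_\theta}\bigl[r(S_\theta)-r(S_\theta\setminus\{w\})\bigr].
\]
By Lemma~\ref{lem:core}, the quantity to be bounded equals $f(\theta)-\theta f'(\theta)$. Concavity gives $f'(\theta)\ge(f(1)-f(\theta))/(1-\theta)$, and hence
\begin{equation}\label{eq:chord}
f(\theta)-\theta f'(\theta)\le\frac{f(\theta)-\theta f(1)}{1-\theta}.
\end{equation}

Next we separate the groups. For $S\subseteq B$, the difference $\sum_{G_i\subseteq B}r(S\cap G_i)-r(S)$ is the dimension of the kernel of the addition map
\[
\bigoplus_{G_i\subseteq B}\bigl(Z+V(S\cap G_i)\bigr)/Z\longrightarrow\F^m/Z .
\]
This kernel grows with $S$, so its dimension lies between $0$ and $\Delta_Z(B)$. With $f_i(\theta)=\E\,r(S_\theta\cap G_i)$, we obtain
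\begin{equation}\label{eq:split}
f(\theta)-\theta f(1)\le\sum_{G_i\subseteq B}\bigl(f_i(\theta)-\theta f_i(1)\bigr)+\Delta_Z(B).
\end{equation}

Finally, consider one group. Its response probability in $S_\theta$ is at most $\min(1,\theta u/U_i)$. Given $U_i\le\theta$, this bound has the distribution of the response probability in $S_1$, because $U_i/\theta$ is then uniform. Given $U_i>\theta$, it is less than $u$, so the expected rank is at most $u\ell|G_i|$. Thus
\begin{equation}\label{eq:one}
f_i(\theta)-\theta f_i(1)\le(1-\theta)u\ell|G_i| .
\end{equation}
Combining \eqref{eq:chord}, \eqref{eq:split} and \eqref{eq:one} proves the lemma.

\section{Proof of Theorem~\ref{thm:deep}}\label{app:deep}
\subsection{Achievability}
We prove the following by induction on $j$. For $p\in(0,1)$ and $0<\rho<\psi_j^{-1}(p)$, a task of $m$ rows can be coded on a tree of depth $j$ so that any $pN_j$ or more workers suffice, the load is at most $m/(\rho N_j)$, and the list size is bounded independently of the fan-ins. Part 1 follows with $\rho=R$ and $p$ slightly above $\psi_d(R)$.

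For $j=1$, use an $(n_1,\lceil pn_1\rceil)$ MDS code. For depth $j+1$, put $r=\psi_{j+1}^{-1}(p)$ and $a=\psi_j(r)<p$. For an integer $J$, let $h=(1-a)/J$ and $q_s=a+(s-1)h$, $s\in[J]$. Encode the task with a $(Jn_{j+1},\kappa)$ MDS code, where $\kappa=\lceil n_{j+1}(p-a)/h\rceil$, and assign $J$ pieces to each child of the root. Protect its $s$th piece by the depth-$j$ scheme with parameters $q_s$ and $(1-\eta)\psi_j^{-1}(q_s)$.

A child below which a fraction $q$ of the workers respond delivers at least $(q-a)/h$ pieces. So any $pN_{j+1}$ or more workers yield at least $\kappa$ pieces. The load is at most
\[
\frac{m}{(1-\eta)(p-a)N_{j+1}}\sum_{s=1}^J\frac{h}{\psi_j^{-1}(q_s)} .
\]
As $J\to\infty$, the sum converges to
\[
\int_a^1\frac{dq}{\psi_j^{-1}(q)}=\int_r^1\frac{\psi_j'(u)}u\,du=\frac{\ln^j(1/r)}{j!}=\frac{p-a}r .
\]
Since $\rho<r$, a small $\eta$ and a large $J$ give the required load. Neither depends on the fan-ins, so the list size remains bounded.

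\subsection{Converse}
Let $M_v(S)$ be the span of what node $v$ reports. We compare it with a \emph{cautious} report $M_v^\circ(S)$, defined from the bottom up. For workers, $M_v^\circ=M_v$. For a submaster, $M_v^\circ(S)$ is the sum of those subtasks that lie in the core, over $\{0\}$, of its children's cautious reports. Both kinds of report are monotone in $S$.

Fix $S$. For each submaster $v$ and each subtask $Y$ of $v$ not contained in that core, choose a child $c$ with $Y\not\subseteq\sum_{c'\ne c}M_{c'}^\circ(S)$. Delete from $S$ all workers in the subtree of $c$. The set $S'$ left after all these deletions satisfies
\begin{equation}\label{eq:del}
|S\setminus S'|\le nL\sum_{j=1}^{d-1}\frac1{n_j}=o(n).
\end{equation}
Moreover, $M_v(S')\subseteq M_v^\circ(S)$ for every non-root node $v$, by induction on the level. Indeed, the child chosen for $Y$ reports $\{0\}$ under $S'$, so $v$ cannot decode $Y$ under $S'$.

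Attach an independent uniform variable $U_c\in(0,1)$ to every non-root node. For $u>0$, let $S_v(u)$ consist of the workers in the subtree of $v$ for which the product of these variables along the path from $v$, excluding $v$, is at most $u$. Its part below a child $c$ is $S_c(u/U_c)$. For fixed $v$ and $u$, the spaces $X_c=M_c^\circ(S_c(u/U_c))$ are independent. Define
\[
g_v(u)=\E\dim M_v^\circ(S_v(u)),\qquad F_v(u)=\E\dim\sum_cX_c .
\]
Both functions are nondecreasing and bounded. We claim that every non-root node $v$ at level $j$ satisfies
\begin{equation}\label{eq:int}
\int_0^\infty g_v(u)\,u^{-2}\,du\le\ell N_j ,
\end{equation}
where $N_0=1$. For a worker, $g_v(u)$ vanishes for $u<1$ and is at most $\ell$ otherwise, so \eqref{eq:int} holds.

Let $v$ be at level $j\ge1$, possibly the root, and assume \eqref{eq:int} for its children. Since $u/U_c$ has density $ut^{-2}$ on $t>u$,
\begin{equation}\label{eq:F}
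F_v(u)\le\sum_cu\int_u^\infty g_c(t)\,t^{-2}\,dt\le u\ell N_j .
\end{equation}
Suppose now that $v$ is a submaster, and fix $\theta\in(0,1)$. Let the spaces $X_c'$ be distributed as the $X_c$ for the parameter $u/\theta$, independently of everything else. Put
\[
a_c=\E\bigl[\dim(X_{-c}+X_c')-\dim X_{-c}\bigr].
\]
Given $U_c\le\theta$, the space $X_c$ has the law of $X_c'$. Lemma~\ref{lem:core} therefore gives
\[
g_v(u)\le F_v(u)-\theta\sum_ca_c .
\]
Replacing $X_c$ by $X_c'$ whenever $U_c>\theta$ produces a family with the law for the parameter $u/\theta$. By submodularity, and since $U_c$ is independent of $(X_{-c},X_c')$,
\[
F_v(u/\theta)\le F_v(u)+(1-\theta)\sum_ca_c .
\]
Eliminating $\sum_ca_c$ gives $(1-\theta)g_v(u)\le F_v(u)-\theta F_v(u/\theta)$. We integrate against $u^{-2}$ from $s>0$, substitute $u/\theta$ in the last term, and apply \eqref{eq:F}:
\[
\int_s^\infty\frac{g_v(u)}{u^2}du\le\frac1{1-\theta}\int_s^{s/\theta}\frac{F_v(u)}{u^2}du\le\frac{\ln(1/\theta)}{1-\theta}\ell N_j .
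\]
Letting $s\to0$ and $\theta\to1$ proves \eqref{eq:int}.

Finally, let $v$ be the root, fix $u<R$, and take $S=S_v(u)$. Then $|S|$ has mean $\psi_d(u)n$ and variance at most $n^2/n_d$. Suppose that $K\le(\psi_d(u)-\epsilon)n$ along a subsequence, for some $\epsilon>0$. By \eqref{eq:del}, $|S'|\ge K$ with probability tending to one. In that event the cautious reports span $\F^m$. Hence $F_v(u)\ge(1-o(1))Rn\ell$, contrary to \eqref{eq:F}. Letting $u\uparrow R$ proves Part 2.

\section{Proof of Theorem~\ref{thm:latency}}\label{app:latency}
Fix $0<t<t^*$. At time $t$, the master holds what submaster $i$ had decoded by time $t-T_i^{(c)}$. Given $T_i^{(c)}$, each worker of that group has finished by then, independently, with probability
\[
p_i=1-e^{-\mu_1\max(0,\,t-T_i^{(c)})}\le p_{\max}:=1-e^{-\mu_1t}.
\]
For $0<q\le p_{\max}$, the pair $(R_1,R_2)=(q,\Pr[p_i\ge q])$ gives the value $t$ to the expression defining $t^*$. That expression is increasing in both variables, so $q\Pr[p_i\ge q]<R$. By continuity, $u_0:=\sup_qq\Pr[p_i\ge q]<R$.

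Choose $\theta\in(p_{\max},1)$ with $u:=u_0/\theta<R$. Then $p_i$ is stochastically dominated by $\theta\min(1,u/U_i)$. Since reports are monotone, it suffices to show that decoding from $S(u,\theta)$ fails with probability tending to one.

Fix a group, and let $W_q$ contain each of its workers independently with probability $q$. Its report is one of at most $2^L$ subspaces $M$, each of dimension at most $n_1\ell$. Put
\begin{align*}
\rho(q)&=\E\dim V(W_q),\\
\gamma_M(q)&=\E\bigl[\dim(M+V(W_q))-\dim V(W_q)\bigr].
\end{align*}
As in Appendix~\ref{app:pareto}, the function $\rho+\gamma_M$ is concave. It equals $\dim M$ at $0$, and $\gamma_M\ge0$. For every $p\in[0,1]$, it follows that
\begin{equation}\label{eq:M}
(1-\theta)\dim M\le\rho(\theta p)-\theta\rho(p)+\gamma_M(\theta p).
\end{equation}

We use McDiarmid's inequality \cite{McDiarmid89}: if changing one of $N$ independent variables changes a function by at most $\ell$, then the function falls at least $\lambda$ below its mean with probability at most $\exp(-2\lambda^2/(N\ell^2))$. It applies to the bracket defining $\gamma_M$, which is zero whenever $M$ is the report. By a union bound, the report $M$ on $W_q$ satisfies $\gamma_M(q)\le\eta n_1\ell$, except with probability at most $2^Le^{-2\eta^2n_1}$. Since $L=o(n_1)$ and $\eta>0$ is arbitrary, the mean of $\gamma_M(q)$ over the report $M$ is $o(n_1\ell)$, uniformly in $q$ and in the group.

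Now average \eqref{eq:M} over $p=\min(1,u/U_i)$ and over the report on $W_{\theta p}$. Inequality \eqref{eq:one} with $Z=\{0\}$ gives $\E\dim M\le(u+o(1))n_1\ell$. The $n_2$ reports are independent. By Chebyshev's inequality, their dimensions sum to less than $m=Rn\ell$ with probability tending to one. Thus $\Pr[T>t]\to1$, and letting $t\uparrow t^*$ proves the lower bound.

For the second statement, let $(R_1,R_2)$ attain $t^*$, and take $k_j=\lceil R_jn_j\rceil$. The decoding time $\tau_i$ of group $i$ converges in probability to $\mu_1^{-1}\ln(1/(1-R_1))$. The time $T$ is the $k_2$th smallest of the independent variables $\tau_i+T_i^{(c)}$, so $T\to t^*$ in probability by the law of large numbers. Moreover, $T\le\sum_i(\tau_i+T_i^{(c)})/(n_2-k_2+1)$, and the right side has a bounded second moment. Hence $\E[T]\to t^*$.

\end{document}
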